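# A Sharp 4/d Threshold for Spurious Minima When Learning Linear Gaussian Causal Flows from Incomplete Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Hoang et al. (2026) fit Causal Normalizing Flows to incomplete data by maximizing the observed-data likelihood. For data missing at random (MAR) and under *causal-family positivity*, they prove that every global minimizer of the population risk is the true distribution. We determine how far this guarantee extends to local minimizers, for linear Gaussian flows on a known graph with $d$ nodes and exactly computed marginal likelihoods. For every $\gamma>4$ and all large $d$, we construct a model in which one variable is missing completely at random (MCAR) with probability $\gamma/d$, and a local minimizer reverses the sign of every direct effect. The constant $4$ is optimal. For $\gamma<4$ and large $d$, the truth is the only stationary point on every graph, provided that the data are MCAR and each causal family is incomplete with probability at most $\gamma/d$. The same holds under MAR if, at every value of the data, the record is incomplete with probability at most $\gamma/d$. In both cases population EM converges to the truth from every initialization.

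## 1 Introduction

Causal Normalizing Flows (CNFs) answer interventional and counterfactual queries by fitting a density that factorizes along a known graph (Javaloy et al., 2023). Hoang et al. (2026) extend them to incomplete data with MissCNF, a nonlinear form of Full Information Maximum Likelihood (FIML) (Anderson, 1957; Muthén et al., 1987). Their recovery guarantee needs no complete records. It asks only that each *causal family*, a node together with its parents, lie in a pattern that has positive probability at almost every value.

That guarantee concerns global minimizers, while the model is trained by a local method. Gaussian likelihoods with missing values can be multimodal in small samples (Murray, 1977), and mixture likelihoods can have bad local maxima in the population (Jin et al., 2016). In the other direction, Expectation-Maximization (EM) has local guarantees (Balakrishnan et al., 2017) and global ones in particular latent-variable models (Xu et al., 2016; Dagan et al., 2022). These results do not say how often each causal family must be observed before local optimization becomes safe.

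In this work, we answer that question for linear Gaussian CNFs, the classical setting of FIML. With complete data their risk is convex in suitable coordinates, so any spurious minimum is caused by missingness. We quantify causal-family positivity by the *family miss rate*, the largest probability that a family is not fully observed. No fixed positive rate is safe: a population in which 99% of the records are complete can have a local minimum with every direct effect reversed. Under MCAR, in the worst case over graphs with $d$ nodes and over true parameters, the critical rate is $(4+o(1))/d$.

We make three contributions, all for the exact likelihood of linear Gaussian flows. (1) We construct a sign-reversing local minimum of the population risk on a star graph, under an explicit condition on the missing rate (Section 3.1). (2) We prove an asymptotically matching guarantee for every graph, with no bound on degree, depth or condition number. It holds for the family miss rate under MCAR and for the rate of incomplete records under MAR (Section 3.2). (3) We show that binary trees also fail at rates of order $1/d$, and that a small fixed rate allows exponentially many local minima (Section 4).

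## 2 Background

**Linear Gaussian causal flows.** Let $G$ be a directed acyclic graph (DAG) on $V=\{1,\dots,d\}$, numbered in topological order, with causal families $F_i=\{i\}\cup\mathrm{pa}(i)$. A linear Gaussian CNF maps $x$ to independent standard normal noises by

$$u_i=\frac{x_i-\beta_i^\top(1,x_{\mathrm{pa}(i)})}{\sigma_i},\qquad i\in V.$$

The parameters $\theta=(\beta_i,\log\sigma_i)_{i\in V}$ are unconstrained and include intercepts. We write $p_\theta$ for the density and $p_{\theta,O}$ for its marginal on $O\subseteq V$. The model is correctly specified throughout: $p^*=p_{\theta^*}$.

**Missingness rates.** The observed set $O$ is drawn from $p_{\rm miss}(O\mid x)$. The mechanism is MAR if this probability depends on $x$ only through $x_O$, and MCAR if it does not depend on $x$ (Rubin, 1976). The *family miss rate* and the *record miss rate* are

$$\delta_{\rm fam}=\max_i\sup_x\Pr(F_i\not\subseteq O\mid x),\qquad \delta_{\rm rec}=\sup_x\Pr(O\ne V\mid x).$$

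They satisfy $\delta_{\rm fam}\le\delta_{\rm rec}\le d\,\delta_{\rm fam}$. Under MCAR, causal-family positivity is exactly the condition $\delta_{\rm fam}<1$.

**Risk and algorithms.** The population risk of MissCNF is

$$\mathcal L(\theta)=-\mathbb E\log p_{\theta,O}(x_O).$$

An unmarked expectation is over $x\sim p^*$ and $O\sim p_{\rm miss}(\cdot\mid x)$. Under MAR, $\theta^*$ is a global minimizer (Hoang et al., 2026, Theorem 1). We call any other local minimizer *spurious*. Gradient flow follows $\dot\theta=-\nabla\mathcal L(\theta)$. Population EM (Dempster et al., 1977) replaces $\theta$ by the minimizer of

$$\mathcal S_\theta(\theta')=-\mathbb E\big[\mathbb E_\theta[\log p_{\theta'}(x)\mid x_O]\big].$$

## 3 Main Results

We first give the construction, then show that no graph fails at an asymptotically smaller rate, and finally compare with earlier results.

### 3.1 Above the Threshold: A Sign-Reversing Minimum

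Consider the star with root $Z$, leaves $X_1,\dots,X_n$ and $d=n+1$. For $r\in(0,1)$, let

$$Z=\varepsilon_0,\qquad X_j=\sqrt r\,Z+\sqrt{1-r}\,\varepsilon_j,\tag{1}$$

with independent standard normal noises. The root is missing completely at random with probability $\delta$, and the leaves are always observed. Thus $\delta_{\rm fam}=\delta_{\rm rec}=\delta$.

> **Theorem 1 (Spurious minimum on a star).** Let $g=\delta rn$, and suppose that
> $$g>4\qquad\text{and}\qquad\Big(\frac{g-4}{g+4}\Big)^2>3\delta.\tag{2}$$
> Then $\mathcal L$ has a local minimizer $\theta^\dagger$ at which all $n$ slopes are negative, and
> $$\mathrm{KL}(p^*\,\|\,p_{\theta^\dagger})\ge\frac n2\log\frac1{1-r}.$$
> It lies in a bounded open set $\mathcal T$, with $\theta^*\notin\overline{\mathcal T}$, that neither gradient flow nor population EM ever leaves. (Proof in Appendix A.2.)

For instance, (2) holds for $r=1/2$, $n=1200$ and $\delta=0.01$.

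The incomplete records cannot distinguish $Z$ from $-Z$, so only the complete records can correct the signs. The model weakens them by inflating the variance of $Z$. The recorded values of $Z$ are then tiny on the model's scale and have little influence on the slopes. Inflation costs only a logarithm, paid at one node. In exchange, the imputed root still explains the correlation among all $n$ leaves, a gain of order $\delta n$.

To leading order, this trade-off reduces to minimizing $\log y-gy/(1+y)$, where $y$ is the fitted signal-to-noise ratio summed over the leaves. This function has a local minimum exactly when $g>4$.

### 3.2 Below the Threshold: A Unique Stationary Point

One might expect a deep graph to fail sooner than a star, by amplifying small errors from layer to layer. The next theorem rules this out.

> **Theorem 2 (No spurious stationary points).** Fix $\gamma>0$ and consider any of the following conditions:
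>
> (a) the mechanism is MCAR, $\delta_{\rm fam}\le\gamma/d$, and $\gamma<4$;
>
> (b) the mechanism is MAR, $\delta_{\rm rec}\le\gamma/d$, and $\gamma<4$;
>
> (c) the mechanism is MAR, $\delta_{\rm fam}\le\gamma/d$, and $\gamma<1$.
>
> There is $d_0$, depending only on $\gamma$, such that under this condition, for every DAG with $d\ge d_0$ nodes and every linear Gaussian truth $\theta^*$, the only stationary point of $\mathcal L$ is $\theta^*$. Gradient flow and population EM converge to $\theta^*$ from every initialization. (Proof in Appendix A.3.)

The proof follows the topological order. Suppose the first few nodes are fitted with bounded distortion. The remaining nodes may be fitted arbitrarily badly, and they feed back through the imputed values. Up to a negligible remainder, this feedback is a positive semidefinite matrix. In cases (a) and (b) its trace is at most $\gamma/4+o(1)$, because an off-diagonal block of an orthogonal projection has norm at most $1/2$. A telescoping inequality then shows that a perturbation with trace bounded away from $1$ causes bounded distortion on any DAG, so the induction continues.

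> **Corollary 1 (Sharp threshold).** Let $\delta_d$ be the supremum of the rates $\delta$ such that no linear Gaussian CNF on $d$ nodes has a spurious local minimizer under any MCAR mechanism with $\delta_{\rm fam}\le\delta$. Then $d\,\delta_d\to4$. The limit is the same for MAR mechanisms with $\delta_{\rm rec}\le\delta$, and with stationary points in place of local minimizers. (Proof in Appendix A.4.)

### 3.3 Comparison to Earlier Results

**Identification.** Under MCAR, Corollary 1 of Hoang et al. (2026) shows that $\delta_{\rm fam}<1$ makes $\theta^*$ the only global minimizer. Extending this to local minimizers on all graphs requires $\delta_{\rm fam}\le(4+o(1))/d$, even when their stronger full-pattern positivity holds.

**Latent and semi-supervised models.** The closest landscape result we know is that of Dagan et al. (2022), for Gaussian trees whose internal nodes are never observed. Among parameters with edge correlations in $(0,1)$, the true correlations give the only stationary point. There, reversing the sign of a latent node is a harmless symmetry. In Theorem 1, complete records break this symmetry, yet a minimum with the wrong signs remains when their proportion tends to one. Sula and Zheng (2022) show that labels improve the contraction rate of EM in mixture models. Theorem 2 applies to every DAG and lets any variable be missing.

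**Listwise deletion.** In (1), discarding the incomplete records leaves $\theta^*$ as the only stationary point. Theorem 1 is therefore a limitation of the observed-data objective under local optimization, and implies no computational hardness. It gives a reason to initialize from regressions on the observed families when the data are MCAR.

## 4 Further Examples

**No complete records.** Take any DAG with in-degree at most two, and delete one uniformly chosen variable from every record. Then $\delta_{\rm rec}=1$ and $\delta_{\rm fam}\le3/d$. For large $d$, Theorem 2(a) gives global convergence although no record is complete.

**Extensions of the star.** The failure in Theorem 1 does not depend on a node of high degree or on an infinite sample.

> **Corollary 2.**
>
> (i) Let $G$ be a rooted tree with $n$ leaves and edges directed away from the root, and let (2) hold for some $r\in(0,1)$. For some linear Gaussian truth and some MCAR mechanism with $\delta_{\rm rec}=\delta$, a local minimizer reverses every root-to-leaf effect. On full binary trees this occurs at $\delta=\gamma/d$, for every $\gamma>8$ and large $d$.
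>
> (ii) For every $0<\delta\le1/30$ and every $d$, some linear Gaussian CNF on $d$ nodes has at least $2^{\lfloor\delta d/17\rfloor}$ local minimizers under an MCAR mechanism with $\delta_{\rm rec}\le\delta$.
>
> (iii) In the setting of Theorem 1, almost surely the empirical risk has a local minimizer in $\mathcal T$ for all sufficiently large sample sizes.
>
> (Proof in Appendix A.4.)

## 5 Conclusions and Limitations

Under MCAR, any positive chance of observing each causal family identifies a linear Gaussian flow. Excluding spurious minima on every graph requires each family to be observed with probability $1-(4+o(1))/d$. A single, occasionally missing common cause is asymptotically the worst case.

**Limitations.** Our results concern linear conditioners and exact marginal likelihoods. They do not cover neural conditioners or the finite Monte Carlo objective of MissCNF. The threshold is a worst case, and a particular graph may tolerate more missingness. We give no practical value of $d_0$ and do not estimate how often a random initialization falls in $\mathcal T$. For the family miss rate under general MAR, we determine the order $1/d$ but only place the constant between $1$ and $4$.

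## A Proofs

We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms.

### A.1 Noise Coordinates and Descent

Fix $\theta$. Let $u=(u_0,\dots,u_d)$ be its noise vector, extended by $u_0=1$, and let $e_0,\dots,e_d$ be the standard basis. For $B\subseteq V$, define

$$U(B)=\{a\in\mathbb R^{d+1}: a^\top u\text{ is an affine function of }x_B\}.$$

Then $e_0\in U(B)$, $e_i\in U(F_i)$, and $U(\mathrm{pa}(i))\subseteq\mathrm{span}(e_0,\dots,e_{i-1})$. Let $\Pi$ be the orthogonal projection onto $U(O)$, and set

$$\Gamma=I-\Pi,\qquad m=\Gamma u,\qquad M=\mathbb E[uu^\top],\qquad\Delta=\mathbb E[mm^\top-um^\top-mu^\top+\Gamma].$$

The true residual at node $i$, divided by $\sigma_i$, equals $v_i^\top u$, where $v_i=e_i+b_i$ and $b_i\in U(\mathrm{pa}(i))$. Put $s_i=(\sigma_i^*/\sigma_i)^2$ and $\kappa_i=(b_i^\top Mb_i)^{1/2}$, with $v_0=e_0$ and $s_0=1$. True residuals are centered and independent of earlier variables, so

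$$v_i^\top Mv_i=s_i,\qquad v_i^\top Ma=0\quad\text{for }a\in\mathrm{span}(e_0,\dots,e_{i-1}).\tag{3}$$

Twice the expected KL divergence from the true to the fitted conditional at node $i$ is

$$D_i=\kappa_i^2+s_i-1-\log s_i\le\kappa_i^2+(1-s_i)^2/s_i.\tag{4}$$

Let $M_k$ and $\Delta_k$ be the blocks on the indices $0,\dots,k$. By (3), $M_{ii}=s_i+\kappa_i^2$ and $\det M_k=\prod_{i\le k}s_i$. Hence

$$\sum_{i=1}^kD_i=\sum_{\mu}(\mu-1-\log\mu),\tag{5}$$

where $\mu$ runs over the eigenvalues of $M_k$.

> **Lemma 1.** If $\theta$ is stationary and $\delta_{\rm fam}\le\delta<1$, then for every $i\in V$,
> $$\kappa_i^2=b_i^\top\Delta e_i,\qquad 1-s_i=v_i^\top\Delta e_i,\qquad M_{ii}\le\frac1{1-\delta}.\tag{6}$$

*Proof.* For a fixed pattern, knowing $x_O$ is the same as knowing $\Pi u$. Under $p_\theta$, the vector $\Gamma u\sim\mathcal N(0,\Gamma)$ is independent of $\Pi u$. Thus

$$N:=\mathbb E\big[\mathbb E_\theta[uu^\top\mid x_O]\big]=\mathbb E[\Pi uu^\top\Pi+\Gamma]=M+\Delta.$$

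The complete-data scores for $\beta_i$ and $\log\sigma_i$ are $u_i(1,x_{\mathrm{pa}(i)})/\sigma_i$ and $u_i^2-1$. By Fisher's identity, the observed-data scores are their conditional expectations under $p_\theta$. We may differentiate under $\mathbb E$, since each log-density is quadratic in $x$ with coefficients smooth in $\theta$. Stationarity therefore gives $b_i^\top Ne_i=0$ and $N_{ii}=1$, and hence $v_i^\top Ne_i=1$.

By (3), $b_i^\top Me_i=-\kappa_i^2$ and $v_i^\top Me_i=s_i$, which proves both identities. If $F_i\subseteq O$, then $\Pi e_i=e_i$. So

$$1=N_{ii}\ge\mathbb E[\mathbf 1\{F_i\subseteq O\}u_i^2]\ge(1-\delta)M_{ii}.\qquad\square$$

The next lemma collects standard facts. See Wu (1983) for EM descent, and Jacobson and Fessler (2007) for the use of convex surrogates to confine iterates.

> **Lemma 2.** (i) Under MCAR with $\delta_{\rm fam}<1$, or under MAR with $\delta_{\rm rec}<1$, the sublevel sets of $\mathcal L$ are compact. (ii) The EM map is continuous and strictly decreases $\mathcal L$ at non-stationary points. Each $\theta$ is joined to its EM update by a path on which $\mathcal L\le\mathcal L(\theta)$.

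*Proof.* (i) A bound on $D_i$ confines $\log\sigma_i$, and then $\beta_i$, to a compact set. Under MCAR, data processing and the chain rule give, for each $i$,

$$\mathcal L(\theta)-\mathcal L(\theta^*)=\sum_Op_{\rm miss}(O)\,\mathrm{KL}(p_O^*\,\|\,p_{\theta,O})\ge(1-\delta_{\rm fam})D_i/2.$$

Under MAR, the same difference equals

$$\sum_O\int p_{\rm miss}(O\mid x_O)\Big(p_O^*\log\frac{p_O^*}{p_{\theta,O}}-p_O^*+p_{\theta,O}\Big)dx_O.$$

Every integrand is nonnegative, and the term $O=V$ is at least $(1-\delta_{\rm rec})\sum_iD_i/2$.

(ii) Jensen's inequality gives $\mathcal L(\theta')-\mathcal L(\theta)\le\mathcal S_\theta(\theta')-\mathcal S_\theta(\theta)$, and Fisher's identity gives $\nabla\mathcal S_\theta(\theta)=\nabla\mathcal L(\theta)$. The function $\mathcal S_\theta$ is the complete-data risk for a positive definite second-moment matrix that is continuous in $\theta$. Its unique minimizer is given by least squares, so it is continuous in $\theta$ too. Finally, $\mathcal S_\theta$ is convex in the coordinates $(1/\sigma_i',\beta_i'/\sigma_i')$. The segment to its minimizer in these coordinates is the required path. $\square$

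### A.2 The Sign-Reversing Minimum

*Proof of Theorem 1.* Condition (2) implies $\delta<1/3$. Put $w=g/4>1$.

**The risk.** Replace the intercepts by the mean vector of $p_\theta$. The truth is centered, so this vector enters $\mathcal L$ only through an added positive definite quadratic form. It suffices to treat mean zero.

Let $1/t$ be the fitted standard deviation of $Z$, and $1/\tau_j$ the fitted noise standard deviation of $X_j$. Write the fitted slope of $X_j$ as $-t\ell_j/\tau_j$. Define

$$y=|\ell|^2,\qquad c=\frac{\tau^\top\ell}{\sqrt n},\qquad h=|\tau-\mathbf 1|,\qquad Q=rnc^2+(1-r)\sum_j\tau_j^2\ell_j^2.$$

The truth has $c<0$. The fitted covariance of the leaves is $\mathrm{diag}(\tau)^{-1}(I+\ell\ell^\top)\,\mathrm{diag}(\tau)^{-1}$, and the true one is $(1-r)I+r\mathbf 1\mathbf 1^\top$. By the Sherman–Morrison formula, $2\mathcal L$ equals, up to an additive constant,

$$
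\begin{aligned}
\Phi={}&(1-\delta)\Big[-2\log t+2\sqrt{rn}\,ct-2-\log(rn)+t^2(1+y)\Big]\\
&+\sum_j(\tau_j^2-1-2\log\tau_j)+\delta\log(1+y)-\frac{\delta Q}{1+y}.
\end{aligned}
$$

For $c>0$, minimizing over $t$ gives $-2\log t+2\sqrt{rn}\,ct\ge2+\log(rnc^2)$. Also $\tau_j^2-1-2\log\tau_j\ge(\tau_j-1)^2$. Therefore

$$\Phi\ge h^2-\frac{\delta Q}{1+y}\qquad\text{whenever }c\ge1.\tag{7}$$

**A barrier at $c=1$.** If $c=1$, then $Q\le rn+(1+h)^2y$. Cauchy–Schwarz gives $y\ge n/|\tau|^2\ge a^{-2}$, where $a=1+h/\sqrt n$. Hence $1/(1+y)\le a^2/(1+a^2)\le a/2$. Using (7), $\delta\le1/2$ and $g/n\le\delta$, we get

$$
\begin{aligned}
\Phi&\ge-\frac g2-\delta+(1-\delta)h^2-\Big(\frac g{2\sqrt n}+2\delta\Big)h\\
&\ge-\frac g2-\delta-\frac12\Big(\frac g{2\sqrt n}+2\delta\Big)^2\\
&\ge-\frac g2-\delta-\frac{g^2}{4n}-4\delta^2\ \ge\ -\frac g2-\delta(3+w)=:\Phi_{\rm bar}.
\end{aligned}
$$

**A lower point beyond the barrier.** Take $\tau=\mathbf 1$, $\ell=\sqrt{w/n}\,\mathbf 1$ and $t=(rnw)^{-1/2}$. Then $c=\sqrt w>1$, $y=w$, and $t^2(1+y)\le2/(rn)\le\delta/2$. Since $\log(1+w)\le\log w+\log2$, the value at this point satisfies

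$$\Phi_{\rm test}\le\log w-\frac{gw}{1+w}+2\delta.$$

Using $g=4w$, $\log w\le w-1$ and $5+w\le3(w+1)$,

$$\Phi_{\rm bar}-\Phi_{\rm test}\ge\frac{2w(w-1)}{w+1}-\log w-\delta(5+w)\ge\frac{(w-1)^2}{w+1}-3\delta(w+1).$$

The last expression is positive by (2).

By Lemma 2(i), $\mathcal L$ attains its minimum over $\{c\ge1\}$. Any minimizer $\theta^\dagger$ has mean zero and $\Phi<\Phi_{\rm bar}$. It therefore has $c>1$ and is an unconstrained local minimizer.

Let $\mathcal T=\{\theta:c>1,\ \mathcal L(\theta)<\min_{c=1}\mathcal L\}$. This set is open and bounded, it contains $\theta^\dagger$, and its closure excludes $\theta^*$. A path that starts in $\mathcal T$, and on which $\mathcal L$ never exceeds its initial value, cannot reach $c=1$. So gradient flow stays in $\mathcal T$, and by Lemma 2(ii) so does EM.

**Signs.** At $\theta^\dagger$ we have $Q/(1+y)>1$, since otherwise (7) gives $\Phi\ge-\delta>\Phi_{\rm bar}$. The equation $\partial\Phi/\partial\ell_j=0$ reads

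$$\ell_j\Big[(1-\delta)t^2+\frac{\delta}{1+y}\Big(1+\frac Q{1+y}-(1-r)\tau_j^2\Big)\Big]=\tau_j\Big[\frac{\delta r\,\tau^\top\ell}{1+y}-(1-\delta)\sqrt r\,t\Big].$$

Lemma 1 at the leaf $X_j$ gives $(1-r)\tau_j^2=s_j\le M_{jj}\le2$, so the left bracket is positive. The right bracket does not depend on $j$. All $\ell_j$ thus have the same sign, which is positive because $c>1$. Hence every slope is negative.

With a negative slope, the fitted residual of $X_j$ has true second moment at least $1$. Then $D_j\ge\tau_j^2-1-\log((1-r)\tau_j^2)\ge-\log(1-r)$. Summing over the leaves gives the KL bound. $\square$

### A.3 Uniqueness Below the Threshold

Assume (a), (b) or (c), put $\delta=\gamma/d\le1/2$, and let $\theta$ be stationary. Define a random diagonal projection $J$ as follows.

- In cases (a) and (c), $J_{00}=0$ and $J_{ii}=\mathbf 1\{F_i\not\subseteq O\}$ for $i\in V$.
- In case (b), $J=\mathbf 1\{O\ne V\}\,I$.

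If $J_{ii}=0$, then $\Gamma e_i=0$. Together with Lemma 1, this gives

$$\Gamma=J\Gamma=\Gamma J\preceq J,\qquad\mathbb E[J\mid x]\preceq\delta I,\qquad\mathbb E|m|^2\le\mathbb E|Ju|^2\le\bar\gamma,\tag{8}$$

where $\bar\gamma=\delta(d+1)/(1-\delta)\to\gamma$.

If $z$ is a function of $x$ and $z'$ is a random vector with $Jz'=z'$, then

$$\|\mathbb E[zz'^\top]\|_F^2\le\delta\,\|\mathbb E[zz^\top]\|\;\mathbb E|z'|^2.\tag{9}$$

Indeed, for a unit vector $a$, Cauchy–Schwarz gives

$$(\mathbb E[(a^\top z)z_i'])^2\le\mathbb E[J_{ii}(a^\top z)^2]\,\mathbb E[z_i'^2]\le\delta\|\mathbb E[zz^\top]\|\,\mathbb E[z_i'^2].$$

Maximizing over $a$ and summing over $i$ proves (9).

> **Lemma 3 (Feedback on an initial segment).** If $\|M_k\|\le K'$, then $\Delta_k=A+R$ with $A\succeq0$ and $\|R\|_F=o(1)$. Moreover, $\operatorname{tr}A\le\gamma/4+o(1)$ in cases (a) and (b), and $\operatorname{tr}A\le\gamma+o(1)$ in case (c). The $o(1)$ terms are bounded by functions of $(d,\gamma,K')$ alone that vanish as $d\to\infty$.

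*Proof.* Let $P$ project onto the coordinates $0,\dots,k$. It commutes with $J$. By (8) and (9),

$$\|\mathbb E[Pu(Pm)^\top]\|_F^2\le\delta K'\bar\gamma,\qquad\|\mathbb E\Gamma\|_F^2\le\delta^2(d+1).$$

So $\Delta_k$ is within $o(1)$, in Frobenius norm, of $B=\mathbb E[Pm(Pm)^\top]$. This matrix is positive semidefinite with trace at most $\bar\gamma$. In case (c), take $A=B$.

In cases (a) and (b), let $\rho=\lceil\sqrt d\rceil$. Let $S\preceq P$ project onto $\min(\rho,k+1)$ leading eigenvectors of $B$, and take $A=SBS$. The remaining eigenvalues are at most $\bar\gamma/\rho$, so $\|B-A\|_F^2\le\bar\gamma^2/\rho=o(1)$.

To bound $\operatorname{tr}A=\mathbb E|S\Gamma u|^2$, write

$$S\Gamma u=S\Gamma(I-S)Ju+S\Gamma SJu.$$

Since $S(I-S)=0$ and $\Gamma$ is an orthogonal projection,

$$\|S\Gamma(I-S)\|=\|S(\Gamma-\tfrac12I)(I-S)\|\le\tfrac12.$$

In case (a), $J$ is independent of $x$, so $\mathbb E|SJu|^2=\mathbb E\operatorname{tr}(SJPMPJS)\le K'\delta\rho$. In case (b), $\mathbb E|SJu|^2\le\delta\operatorname{tr}(SMS)\le K'\delta\rho$. Minkowski's inequality and (8) now give

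$$\sqrt{\operatorname{tr}A}\le\tfrac12\sqrt{\bar\gamma}+\sqrt{K'\delta\rho}=\tfrac12\sqrt\gamma+o(1).\qquad\square$$

The next lemma prevents amplification along the graph. Its recursion is an inequality version, for DAGs, of the familiar Sherman–Morrison update of regression leverage.

> **Lemma 4 (No amplification).** For each $\omega\in(0,1)$ there are $K\ge1$ and $\eta>0$, depending only on $\omega$, with the following property. Let $k\ge1$. Suppose that $M_{k-1}\succeq K^{-1}I$ and $\Delta_k=A+R$, where $A\succeq0$, $\operatorname{tr}A\le1-\omega$ and $\|R\|_F\le\eta$. Then $K^{-1}I\preceq M_k\preceq KI$.

*Proof.* Put $\Lambda=2/\omega$. Choose $K\ge1$ such that

$$\mu-1-\log\mu\le\Lambda+2\Lambda(\Lambda+1)^2\quad\Longrightarrow\quad\mu\in[K^{-1},K].$$

Put $C=1+\sqrt{K\Lambda}$. Choose $\eta>0$ small enough that

$$\vartheta:=1-C\eta\ge\tfrac12,\qquad\big(\sqrt{1-\omega}+\sqrt K\eta\big)^2\le\vartheta(1-\omega/2).$$

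Write $|a|_A=(a^\top Aa)^{1/2}$. For $0\le i\le k$, define

$$\eta_i=|Re_i|,\qquad\alpha_i=|e_i|_A+\sqrt K\eta_i,\qquad w_i=\frac{\alpha_i^2}{\vartheta},\qquad\lambda_i=1+\sum_{j=0}^i\frac{|v_j|_A^2}{s_j}.$$

By Minkowski's inequality, $\sum_i\alpha_i^2\le\sum_iw_i\le1-1/\Lambda$. We prove by induction that

$$\frac1{\lambda_i}\ge1-\sum_{j=0}^iw_j.\tag{10}$$

For $i=0$ this follows from $\lambda_0=1+|e_0|_A^2\le1+w_0$. Assume it for $i-1$, and write $\lambda=\lambda_{i-1}$. Then $1/\lambda-w_i\ge1/\Lambda$, and in particular $\lambda\le\Lambda$.

By (3), the vectors $v_j/\sqrt{s_j}$ with $j<i$ form an $M$-orthonormal basis of $\mathrm{span}(e_0,\dots,e_{i-1})$. Expanding $b_i$ in this basis and applying Cauchy–Schwarz gives $|b_i|_A\le\sqrt{\lambda-1}\,\kappa_i$. The hypothesis on $M_{k-1}$ gives $|b_i|\le\sqrt K\kappa_i$. The first identity in (6) gives $\kappa_i^2\le|b_i|_A|e_i|_A+|b_i|\eta_i$, so

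$$\kappa_i\le\sqrt{\lambda-1}\,|e_i|_A+\sqrt K\eta_i\le\sqrt\Lambda\,\alpha_i.\tag{11}$$

It follows that $|v_i|_A\le|e_i|_A+\sqrt{\lambda-1}\,\kappa_i\le\lambda\alpha_i$ and $|v_i|\le1+\sqrt K\kappa_i\le C$. The second identity in (6) then yields

$$|1-s_i|\le\lambda\alpha_i^2+C\eta_i,\qquad s_i\ge\vartheta(1-\lambda w_i)\ge\frac1{2\Lambda}.\tag{12}$$

Consequently,

$$\lambda_i\le\lambda+\frac{\lambda^2\vartheta w_i}{\vartheta(1-\lambda w_i)}=\frac{\lambda}{1-\lambda w_i}.$$

Thus $1/\lambda_i\ge1/\lambda-w_i$, which proves (10).

Bounds (11) and (12) now hold for all $1\le i\le k$. They give $\sum_i\kappa_i^2\le\Lambda$ and $\sum_i(1-s_i)^2\le(\Lambda+1)^2$. By (4), $\sum_{i=1}^kD_i\le\Lambda+2\Lambda(\Lambda+1)^2$. The conclusion follows from (5) and the choice of $K$. $\square$

*Proof of Theorem 2.* Take $\omega=(1-\gamma/4)/2$ in cases (a) and (b), and $\omega=(1-\gamma)/2$ in case (c). Let $K$ and $\eta$ be given by Lemma 4. Take $d$ large enough that Lemma 3, with $K'=K+2$, gives $\operatorname{tr}A\le1-\omega$ and $\|R\|_F\le\eta$.

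**Step 1: bounded distortion.** We show that $K^{-1}I\preceq M_k\preceq KI$ for all $k$. This holds for $M_0=(1)$. If it holds for $k-1$, then positive semidefiniteness and Lemma 1 give $\|M_k\|\le\|M_{k-1}\|+M_{kk}\le K+2$. Lemmas 3 and 4 then give the claim for $k$. Hence $K^{-1}I\preceq M\preceq KI$.

**Step 2: no distortion.** Let $D=\sum_{i=1}^dD_i$. By Step 1, $|b_i|^2\le K\kappa_i^2$ and $|v_i|^2\le Ks_i$. So (6) bounds each of $\kappa_i^2$ and $(1-s_i)^2/s_i$ by $K|\Delta e_i|^2$. By (4),

$$D\le2K\|\Delta\|_F^2.\tag{13}$$

We now use MAR to bound $\Delta$ in terms of $D$. Put $Y=M^{-1}-I$, $\xi=\Gamma M^{-1}u$ and $\zeta=\xi-m=\Gamma Yu$.

Fix a deterministic pattern $O$ and draw $x\sim p^*$. Then $\mathbb E[\xi u^\top]=\Gamma$. Since $\Gamma e_0=0$ and $\Gamma\Pi=0$, the Gaussian vector $\xi$ is centered and uncorrelated with $x_O$. Hence the pair $(\xi,\,u-\mathbb E[u\mid x_O])$ is independent of $x_O$. It follows that $\mathbb E[\xi u^\top\mid x_O]$ is constant, and so equals $\Gamma$.

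Now let $O$ be random again. Under MAR, the law of $x$ given $(O,x_O)$ is $p^*(\cdot\mid x_O)$. Thus $\mathbb E[\xi u^\top\mid O]=\Gamma$, and multiplying on the right by $\Gamma$ gives $\mathbb E[\xi m^\top\mid O]=\Gamma$. Substituting $m=\xi-\zeta$,

$$\mathbb E[mu^\top]=\mathbb E\Gamma-\mathbb E[\zeta u^\top],\qquad\mathbb E[mm^\top]=\mathbb E\Gamma-\mathbb E[\zeta m^\top].$$

The terms $\mathbb E\Gamma$ cancel in the definition of $\Delta$, leaving

$$\Delta=\mathbb E[u\zeta^\top+\zeta u^\top-\zeta m^\top].$$

By (8), (9) and Cauchy–Schwarz, $\|\Delta\|_F\le(2\sqrt{\delta K}+\sqrt{\bar\gamma})\,(\mathbb E|\zeta|^2)^{1/2}$. Summing over the eigenvalues $\mu$ of $M$,

$$\mathbb E|\zeta|^2\le\mathbb E|JYu|^2\le\delta\operatorname{tr}(YMY)=\delta\sum_\mu\frac{(\mu-1)^2}{\mu}\le2K^3\delta D.$$

The last step uses (5) and the bound $\mu-1-\log\mu\ge(\mu-1)^2/(2K^2)$ on $[K^{-1},K]$. Combining with (13),

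$$D\le4K^4\big(2\sqrt{\delta K}+\sqrt{\bar\gamma}\big)^2\,\delta\,D.$$

The coefficient of $D$ on the right is below $1$ once $d\ge d_0(\gamma)$. Hence $D=0$ and $\theta=\theta^*$.

**Step 3: convergence.** Lemma 2(i) applies in all three cases, since in case (c) we have $\delta_{\rm rec}\le\gamma<1$. Both algorithms therefore stay in a compact sublevel set. Every limit point of a bounded gradient flow is stationary. At a limit point of EM, continuity shows that the update does not decrease $\mathcal L$, so the point is stationary by Lemma 2(ii). The only possible limit point is thus $\theta^*$. $\square$

### A.4 The Sharp Threshold and Further Examples

*Proof of Corollary 1.* Theorem 2(a) and (b) give $\liminf d\,\delta_d\ge4$ in every version of the statement. For $\gamma>4$, choose $r\in(4/\gamma,1)$ and take $n=d-1$ and $\delta=\gamma/d$ in (1). Then $g\to\gamma r>4$ and $\delta\to0$, so (2) holds for large $d$. This mechanism is MCAR with $\delta_{\rm fam}=\delta_{\rm rec}=\delta$. Theorem 1 thus gives $\limsup d\,\delta_d\le\gamma$ in every version. $\square$

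*Proof of Corollary 2.* (i) Let the root be standard normal. Let each other internal node equal its parent plus independent $\mathcal N(0,\epsilon^2)$ noise, with $0<\epsilon\le1$. Generate each leaf from its parent as in (1). With probability $\delta$, hide all nodes except the leaves.

Write $\theta=(\phi,\psi)$, where $\phi$ holds the root and leaf parameters. These also parametrize the star and determine the quantity $c$ of Appendix A.2. Let $\mathcal E_0(\phi)$ be the excess risk of the star. The excess risk of the tree is

$$\mathcal E_\epsilon(\phi,\psi)=\frac{1-\delta}2\sum_iD_i+\delta\,\mathrm{KL}(p^*_{\rm leaves}\,\|\,p_{\theta,\rm leaves}).$$

Fix $C$. On $\{\mathcal E_\epsilon\le C\}$, every $D_i$ is bounded. So $\phi$ lies in a compact set independent of $\epsilon$, and each non-root internal node has fitted slope $1+O(\epsilon)$, intercept $O(\epsilon)$ and noise scale $O(\epsilon)$. The root terms, the leaf terms and both leaf marginals therefore approach those of the star, uniformly on this set. Dropping the other terms, which are nonnegative, gives $\mathcal E_\epsilon(\phi,\psi)\ge\mathcal E_0(\phi)-o(1)$ uniformly there. With $\psi$ at its true value, $\mathcal E_\epsilon(\phi,\psi)\to\mathcal E_0(\phi)$ for each fixed $\phi$.

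Minimizers of $\mathcal E_\epsilon$ over $\{c\ge1\}$ exist by Lemma 2(i). By the two estimates above, as $\epsilon\to0$ their $\phi$-components accumulate only at minimizers of $\mathcal E_0$ over $\{c\ge1\}$. Appendix A.2 shows that all of those have $c>1$ and negative slopes. For small $\epsilon$, the minimizers for the tree are thus unconstrained local minimizers, with negative leaf slopes and positive internal slopes. Every root-to-leaf effect is then negative, while its true value is $\sqrt r$.

A full binary tree has $n=(d+1)/2$ leaves. For $\delta=\gamma/d$ with $\gamma>8$, condition (2) holds for any fixed $r\in(8/\gamma,1)$ and large $d$.

(ii) Take $r=1/2$ and $n=\lceil16/\delta\rceil$. Then $g\ge8$, and (2) holds because $1/9>3\delta$. Since $n+1\le17/\delta$, we can form $\lfloor\delta d/17\rfloor$ disjoint stars and leave the remaining nodes isolated and always observed. Hide all the star roots together with probability $\delta$. The risk is a sum over components with separate parameters. Each star has at least two local minimizers, the true one and that of Theorem 1, and every combination of them is a local minimizer.

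(iii) The empirical risk is a linear combination of finitely many pattern-wise sample moments, with coefficients continuous in $\theta$. Almost surely it converges to $\mathcal L$ uniformly on the compact set $\overline{\mathcal T}$. On $\partial\mathcal T$ we have $\mathcal L=\min_{c=1}\mathcal L>\mathcal L(\theta^\dagger)$. For all large sample sizes, the empirical minimum over $\overline{\mathcal T}$ is therefore attained in the open set $\mathcal T$. $\square$
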